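# A short proof of the minimax rates for the covariance estimation of Lévy processes with high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the estimation of the co-integrated volatility of a bivariate Lévy process from $n$ equidistant observations on $[0,1]$. Papagiannouli (2020) gave the minimax rates $n^{-1/2}$ for $r\le 1$ and $(n\log n)^{(r-2)/2}$ for $r>1$, where $r$ measures the activity of the co-jumps. We give a short, self-contained proof of the upper and the lower bound. The two hypotheses in the lower bound come from a single cosine series, whose positive coefficients are the jump intensities of one process and whose negative coefficients give those of the other. Their total variation distance is bounded by Fourier inversion and Chebyshev's inequality. The original upper bound needs a smaller constant in its frequency, and it needs an additional bound on the Lévy measure if it is to hold uniformly. We prove that both changes are unavoidable.

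## 1. Introduction

The quadratic covariation of two Lévy processes has a Brownian part, the co-integrated volatility, and a part due to simultaneous jumps. With discrete observations, a large number of small jumps is hard to tell apart from Brownian motion. The accuracy with which the first part can be recovered therefore depends on the activity of the jumps.

In one dimension, Jacod and Reiß (2014) found the minimax rate and a spectral estimator that attains it. In two dimensions, Mancini (2017) analysed the truncated realized covariance under jumps of infinite variation. Papagiannouli (2020) extended the spectral method to two dimensions and observed that only the activity of the co-jumps enters the rate. Her Theorems 4.2 and 4.3, in the numbering of the arXiv version, are the subject of this note.

Most of the work in these minimax results lies in the lower bound. Jacod and Reiß construct two processes whose characteristic functions agree at low frequencies. Their Lévy densities are built from the Fourier transform of an $n$-dependent plateau function, and this transform is estimated pointwise, in $L^1$ and in weighted $L^2$. The total variation distance is then controlled through the characteristic functions and their derivatives. Papagiannouli (2020) follows this route, and Liu (2026) relies on the same construction and total variation bound. Mariucci and Reiß (2018, Section 5.2) shorten the total variation step by means of general inequalities between probability metrics under Gaussian smoothing, which they develop first. For low-frequency data, Belomestny, Orlova and Panov (2017) and Belomestny and Trabs (2018) use rescaled kernels and the $\chi^2$-distance, which requires a lower bound on a marginal density.

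Our aim is a proof that needs none of these auxiliary estimates. We keep the idea of Jacod and Reiß of matching low frequencies, and realise it by writing

$$
\frac{u^2}{2}=\sum_{k\ge1}a_k(1-\cos ku),\qquad |u|\le 1 .
$$

After the terms with $a_k<0$ are moved to the left, this is an equality of two Lévy exponents, only one of which has a Brownian part. Membership in the class then follows by scaling, and the total variation distance is bounded in two displays. The use of periodic extension to produce a lattice law with a prescribed characteristic function near zero is classical and goes back to Khintchine; see Feller (1971, Section XV.2). Here it is applied to the exponent. For the upper bound we condense the bias-variance argument of Jacod and Reiß and of Papagiannouli.

The note is arranged as follows. Sections 2 and 3 fix the model and the classes, and Section 4 states the results. The upper bound is proved in Section 5 and the lower bound in Section 6. Section 7 gives the two counterexamples that dictate our formulation of the upper bound.

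## 2. The underlying model

Let $\mathbf X$ be a Lévy process in $\mathbb R^2$ with drift $\mathbf b$, Brownian covariance matrix $C=(C^{ij})$ and Lévy measure $F$. We observe the i.i.d. increments $\Delta_j^n\mathbf X=\mathbf X_{j/n}-\mathbf X_{(j-1)/n}$, $j=1,\dots,n$, and want to estimate $C^{12}$. By the Lévy–Khintchine formula, the characteristic function $\phi_n$ of an increment satisfies

$$
|\phi_n(\mathbf u)|=e^{-\Psi(\mathbf u)/n},\qquad
\Psi(\mathbf u)=\tfrac12\langle C\mathbf u,\mathbf u\rangle+\int\big(1-\cos\langle\mathbf u,\mathbf x\rangle\big)F(d\mathbf x). \tag{2.1}
$$

## 3. Assumptions

Fix $r\in[0,2)$ and $M,K>0$. We write $\|C\|_\infty$ for the largest absolute row sum of $C$ and $\|\mathbf x\|$ for the Euclidean norm.

**Definition 3.1.** The class $\mathcal L^r_M$ of Papagiannouli (2020) consists of the Lévy processes with

$$
\|C\|_\infty+\int\big(1\wedge|x_1x_2|^{r/2}\big)F(d\mathbf x)\le M. \tag{3.1}
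$$

We denote by $\mathcal L^r_{M,K}$ the subclass on which also

$$
\|C\|_\infty+\int\big(1\wedge\|\mathbf x\|^2\big)F(d\mathbf x)\le K. \tag{3.2}
$$

Finally, $\mathcal S^r_M$ is the class defined by $\|C\|_\infty+\int(1\wedge\|\mathbf x\|^r)F(d\mathbf x)\le M$.

Every Lévy process satisfies (3.2) for some $K$, so this condition does not restrict the jump activity. It matters only for uniformity. Since $|x_1x_2|\le\|\mathbf x\|^2$, we have

$$
\mathcal S^r_{M\wedge K}\subset\mathcal L^r_{M,K}\subset\mathcal L^r_M. \tag{3.3}
$$

## 4. Theoretical results

Let $\widehat\phi_n(\mathbf u)=\frac1n\sum_{j=1}^n e^{i\langle\mathbf u,\Delta_j^n\mathbf X\rangle}$, $\mathbf u_n=(U_n,U_n)$ and $\tilde{\mathbf u}_n=(U_n,-U_n)$. The spectral estimator of Papagiannouli (2020) is

$$
\widehat C^{12}_n=\frac{n}{2U_n^2}\Big(\log|\widehat\phi_n(\tilde{\mathbf u}_n)|-\log|\widehat\phi_n(\mathbf u_n)|\Big),
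$$

where $\log 0$ is replaced by $0$. The frequency and the rate are

$$
U_n=\begin{cases}\sqrt n,& r\le1,\\[2pt] \sqrt{(r-1)\,n\log n/(2K)},& r>1,\end{cases}
\qquad
w_n=\begin{cases}n^{-1/2},& r\le1,\\[2pt] (n\log n)^{(r-2)/2},& r>1.\end{cases} \tag{4.1}
$$

**Theorem 4.1 (upper bound).** *Let $r\in[0,2)$ and $M,K>0$.*

*(i) Let $\mathbf X\in\mathcal L^r_M$. If $r\le 1$ or $\|C\|_\infty<K$, then $|\widehat C^{12}_n-C^{12}|=O_{\mathbb P}(w_n)$. In particular, for any fixed $K>M$ this holds for every $\mathbf X\in\mathcal L^r_M$.*

*(ii) The rate is uniform over $\mathcal L^r_{M,K}$:*

$$
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\mathbf X\in\mathcal L^r_{M,K}}\mathbb P\big(|\widehat C^{12}_n-C^{12}|>Aw_n\big)=0 .
$$

**Theorem 4.2 (lower bound).** *For all $r\in[0,2)$ and $M>0$ there is $A>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\widehat C}\ \sup_{\mathbf X\in\mathcal S^r_M}\mathbb P\big(|\widehat C-C^{12}|>Aw_n\big)\ge\frac14 ,
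$$

*where $\widehat C$ ranges over all estimators based on the $n$ increments.*

By (3.3), the lower bound passes to $\mathcal L^r_M$ and to $\mathcal L^r_{M,K}$. Thus $w_n$ is the minimax rate on $\mathcal L^r_{M,K}$ for all $M$ and $K$.

**Remark 4.3.** Theorem 4.2 contains the original lower bound. Theorem 4.1 differs from the original upper bound in two respects.

(a) For $r>1$, the original frequency is (4.1) with $K=M/2$. Theorem 4.1(i) covers this choice when $\|C\|_\infty<M/2$. On the whole of $\mathcal L^r_M$, the conclusion is false for every $K<M$ (Proposition 7.1).

(b) The original statement does not say whether the bound is uniform, but its proof uses (3.2) with $K=M$; see Lemma 6.5 there. For $r>0$ and without such a condition, no estimator is uniformly consistent (Proposition 7.2). We therefore prove the pointwise version on all of $\mathcal L^r_M$ and the uniform version under (3.2).

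## 5. Upper Bound

### 5.1. The bias-variance decomposition

Write $\widehat C^{12}_n-C^{12}=D_n+H_n$, where

$$
D_n=\frac{\Psi(\mathbf u_n)-\Psi(\tilde{\mathbf u}_n)}{2U_n^2}-C^{12},\qquad
H_n=\widehat C^{12}_n-\frac{\Psi(\mathbf u_n)-\Psi(\tilde{\mathbf u}_n)}{2U_n^2}.
$$

Throughout this section, $n\ge3$ is so large that $U_n^2\ge2$.

### 5.2. Bounding the deterministic error

**Lemma 5.1.** *On $\mathcal L^r_M$ we have $|D_n|\le MU_n^{r-2}$.*

*Proof.* By (2.1) and the identity $\cos(s-t)-\cos(s+t)=2\sin s\sin t$,

$$
D_n=U_n^{-2}\int\sin(U_nx_1)\sin(U_nx_2)\,F(d\mathbf x).
$$

The modulus of the integrand is at most $1\wedge U_n^2|x_1x_2|\le U_n^r\,(1\wedge|x_1x_2|^{r/2})$. Now apply (3.1). ∎

### 5.3. Bounding the stochastic error

Put

$$
\Gamma_n=\|C\|_\infty+\int\big(2U_n^{-2}\wedge\|\mathbf x\|^2\big)F(d\mathbf x),\qquad \eta_n=n^{-1/2}e^{KU_n^2/n}.
$$

**Lemma 5.2.** *If $\Gamma_n\le K$ and $0<L\le 1/(2\eta_n)$, then $\mathbb P\big(|H_n|>2Ln\eta_n/U_n^2\big)\le2/L^2$.*

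*Proof.* Let $\mathbf v\in\{\mathbf u_n,\tilde{\mathbf u}_n\}$. From $1-\cos t\le2\wedge(t^2/2)$ and $\|\mathbf v\|^2=2U_n^2$ we get $\Psi(\mathbf v)\le\Gamma_nU_n^2\le KU_n^2$. Since $\widehat\phi_n(\mathbf v)$ is a mean of $n$ i.i.d. variables of modulus one, the relative error $Z(\mathbf v)=\widehat\phi_n(\mathbf v)/\phi_n(\mathbf v)-1$ satisfies

$$
\mathbb E|Z(\mathbf v)|^2\le\frac1{n|\phi_n(\mathbf v)|^2}\le\eta_n^2 .
$$

With probability at least $1-2/L^2$, both relative errors therefore have modulus at most $L\eta_n\le\frac12$. As $\big|\log|1+z|\big|\le2|z|$ for $|z|\le\frac12$, on this event

$$
|H_n|=\frac n{2U_n^2}\Big|\log|1+Z(\tilde{\mathbf u}_n)|-\log|1+Z(\mathbf u_n)|\Big|\le\frac{2Ln\eta_n}{U_n^2}. \qquad ∎
$$

### End of the proof of Theorem 4.1

By (4.1), $\eta_n=e^Kn^{-1/2}$ if $r\le1$ and $\eta_n=n^{(r-2)/2}$ if $r>1$. In both cases

$$
\eta_n\to0,\qquad U_n^{r-2}=O(w_n),\qquad n\eta_n/U_n^2=O(w_n),
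$$

with constants depending only on $r$ and $K$. In view of the two lemmas, it remains to check that $\Gamma_n\le K$ for large $n$.

On $\mathcal L^r_{M,K}$ this follows from (3.2) and $U_n^2\ge2$, which gives (ii). For a fixed process, $\Gamma_n\to\|C\|_\infty$ by dominated convergence, which gives (i) when $\|C\|_\infty<K$. If $r\le1$, the estimator does not depend on $K$, so we may always take $K>\|C\|_\infty$. ∎

## 6. Lower Bound

### 6.1. Two-hypothesis test

Let $\mathbb P_{\mathbf X}$ be the law of the $n$ increments of $\mathbf X$, and let $\mathsf{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Suppose that the co-integrated volatilities of $\mathbf X$ and $\mathbf Y$ differ by $\delta>0$. No value of an estimator $\widehat C$ is at distance less than $\delta/2$ from both. This gives Le Cam's two-point bound (see Tsybakov, 2009, Chapter 2):

$$
\max_{\mathbf Z\in\{\mathbf X,\mathbf Y\}}\mathbb P_{\mathbf Z}\big(|\widehat C-C^{12}_{\mathbf Z}|\ge\delta/2\big)\ge\frac{1-\mathsf{TV}(\mathbb P_{\mathbf X},\mathbb P_{\mathbf Y})}2. \tag{6.1}
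$$

Set $c=M/6$. Our hypotheses are $\mathbf X=(X,X)$ and $\mathbf Y=(Y,Y)$, with

$$
X=\sqrt c\,W+J^+,\qquad Y=\sqrt{c+\delta}\,W+J^- .
$$

Here $W$ is a standard Brownian motion, and $J^\pm$ are compound Poisson processes, independent of $W$, with symmetric Lévy measures $\nu^\pm$. The co-integrated volatilities are $c$ and $c+\delta$. Both processes belong to $\mathcal S^r_M$ provided that

$$
\delta\le c,\qquad\int|x|^r\,\nu^\pm(dx)\le c, \tag{6.2}
$$

because then $\|C\|_\infty\le4c$ and $\int\|\mathbf x\|^rF(d\mathbf x)\le2c$. As the two coordinates coincide, the total variation distance can be computed from the increments of $X$ and $Y$.

The parametric rate requires no jumps.

**Lemma 6.1.** *If $\nu^\pm=0$ and $\delta=c/\sqrt n$, then $\mathsf{TV}(\mathbb P_{\mathbf X},\mathbb P_{\mathbf Y})\le\frac12$.*

*Proof.* The increments are centred Gaussian with variance ratio $1+t$, where $t=n^{-1/2}$. The Kullback–Leibler divergence is thus $\mathsf{KL}(\mathbb P_{\mathbf Y},\mathbb P_{\mathbf X})=\frac n2\big(t-\log(1+t)\big)\le nt^2/4=\frac14$. Now use Pinsker's inequality $\mathsf{TV}\le\sqrt{\mathsf{KL}/2}$. ∎

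### 6.2. Construction of the co-jump measures

**Lemma 6.2.** *There are real numbers $a_k$ with $0<S:=\sum_{k\ge1}k^2|a_k|<\infty$ such that*

$$
\sum_{k\ge1}a_k(1-\cos ku)=\frac{u^2}2\qquad\text{for }|u|\le1. \tag{6.3}
$$

*Proof.* Choose an even, $2\pi$-periodic $C^\infty$ function $g$ that equals $u^2/2$ on $[-1,1]$. It is the sum of its Fourier series, which we write as $g(u)=a_0-\sum_{k\ge1}a_k\cos ku$. Four integrations by parts give $a_k=O(k^{-4})$, and $g(0)=0$ gives $a_0=\sum_{k\ge1}a_k$. ∎

Let $a_k^\pm=\max(\pm a_k,0)$, and let $\varepsilon_x$ be the unit mass at $x$. Define

$$
T=\sqrt{\frac{4n\log n}{c}},\qquad \delta=\frac cS\,T^{r-2},\qquad
\nu^\pm=\delta T^2\sum_{k\ge1}a_k^\pm\,\frac{\varepsilon_{k/T}+\varepsilon_{-k/T}}2 . \tag{6.4}
$$

For $0\le s\le2$ we have $\int|x|^s\nu^\pm(dx)\le\delta ST^{2-s}=cT^{r-s}$. The case $s=0$ shows that $\nu^\pm$ are finite. Let $n$ be so large that $T\ge1$ and $\delta\le c$. Then $s=r$ gives (6.2), and $s=2$ gives

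$$
\mathbb EX_{1/n}^2\le 3c/n,\qquad \mathbb EY_{1/n}^2\le3c/n. \tag{6.5}
$$

### 6.3. Characteristic functions of $X_{1/n}$ and $Y_{1/n}$

The two characteristic functions are

$$
\psi_X(u)=\exp\Big\{-\frac1n\Big[\frac{cu^2}2+\delta T^2\sum_{k\ge1}a_k^+\Big(1-\cos\frac{ku}T\Big)\Big]\Big\},
$$

$$
\psi_Y(u)=\exp\Big\{-\frac1n\Big[\frac{(c+\delta)u^2}2+\delta T^2\sum_{k\ge1}a_k^-\Big(1-\cos\frac{ku}T\Big)\Big]\Big\}.
$$

For $|u|\le T$ they are equal, by (6.3) applied at $u/T$. For every $u$, both lie between $0$ and $e^{-cu^2/(2n)}$. Hence

$$
|\psi_X(u)-\psi_Y(u)|\le e^{-cu^2/(2n)}\,\mathbf 1_{\{|u|>T\}}. \tag{6.6}
$$

### 6.4. Total variation distance

**Lemma 6.3.** *With the choice (6.4), $\mathsf{TV}(\mathbb P_{\mathbf X},\mathbb P_{\mathbf Y})\to0$ as $n\to\infty$.*

*Proof.* The functions $\psi_X$ and $\psi_Y$ are integrable, so $X_{1/n}$ and $Y_{1/n}$ have densities $p$ and $q$ given by Fourier inversion. By (6.6) and $e^{-cT^2/(2n)}=n^{-2}$,

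$$
\sup_x|p(x)-q(x)|\le\frac1\pi\int_T^\infty\frac uT\,e^{-cu^2/(2n)}\,du=\frac1{\pi cnT}.
$$

We use this bound on $|x|\le\sqrt T$, and Chebyshev's inequality with (6.5) on $|x|>\sqrt T$. Since total variation is subadditive over independent observations,

$$
\mathsf{TV}(\mathbb P_{\mathbf X},\mathbb P_{\mathbf Y})\le\frac n2\int|p-q|\,dx
\le\frac n2\Big(\frac{2\sqrt T}{\pi cnT}+\frac{6c}{nT}\Big)=\frac1{\pi c\sqrt T}+\frac{3c}T\longrightarrow0. \qquad ∎
$$

### End of the proof of Theorem 4.2

Take the hypotheses of Lemma 6.1 if $r\le1$, and those of (6.4) if $r>1$. In either case $\delta=3Aw_n$ for a constant $A>0$ depending only on $r$ and $M$. For large $n$, both processes lie in $\mathcal S^r_M$ and $\mathsf{TV}(\mathbb P_{\mathbf X},\mathbb P_{\mathbf Y})\le\frac12$. As $\delta/2>Aw_n$, the theorem follows from (6.1). ∎

**Remark 6.4.** Singular covariance matrices are not essential. Take $c=M/7$ and, under both hypotheses, add an independent Brownian motion of variance $c$ to the first coordinate. Both matrices become positive definite, both processes stay in $\mathcal S^r_M$, and the total variation distance does not increase.

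## 7. Discussion

The proofs of Theorems 4.1 and 4.2 are now complete. It remains to justify Remark 4.3. We first show that the original frequency, $K=M/2$, is too high for part of the class.

**Proposition 7.1.** *Let $r\in(1,2)$ and $K<M$. For the process $\mathbf X=\sqrt{M/2}\,(W,W)\in\mathcal L^r_M$, the error $|\widehat C^{12}_n-C^{12}|$ is not $O_{\mathbb P}(w_n)$.*

*Proof.* Here $C^{12}=M/2$, $\widehat\phi_n(\tilde{\mathbf u}_n)=1$ and $\phi_n(\mathbf u_n)=e^{-MU_n^2/n}=n^{-\alpha}$, where $\alpha=(r-1)M/(2K)>(r-1)/2$. Therefore

$$
C^{12}-\widehat C^{12}_n=\frac K{(r-1)\log n}\,\log\big(n^\alpha|\widehat\phi_n(\mathbf u_n)|\big).
$$

The variables $\cos\langle\mathbf u_n,\Delta^n_j\mathbf X\rangle$ are bounded and i.i.d., with mean $n^{-\alpha}$ and variance $\frac12(1+n^{-4\alpha})-n^{-2\alpha}\to\frac12$. By Lindeberg's central limit theorem, the probability that $\operatorname{Re}\widehat\phi_n(\mathbf u_n)\ge n^{-\alpha}+n^{-1/2}$ has a positive limit. On this event

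$$
C^{12}-\widehat C^{12}_n\ge\frac{K\log(1+n^{\alpha-1/2})}{(r-1)\log n}\ge\frac{K\,n^{\min(\alpha-1/2,\,0)}}{2(r-1)\log n}.
$$

Since $\min(\alpha-\frac12,0)>\frac{r-2}2$, the right-hand side divided by $w_n$ tends to infinity. ∎

Next, for $r>0$ condition (3.1) does not see jumps along the coordinate axes. At any given sample size, such jumps can hide the Brownian part entirely.

**Proposition 7.2.** *Let $r\in(0,2)$. For every $n$ and every estimator $\widehat C$,*

$$
\sup_{\mathbf X\in\mathcal L^r_M}\mathbb P\big(|\widehat C-C^{12}|\ge M/4\big)\ge\tfrac12 .
$$

*Proof.* Let the coordinates of $\mathbf X$ be independent compound Poisson processes with intensity $\lambda$ and standard normal jumps. Let $\mathbf Y=\mathbf X+(B,B)$, where $B$ is an independent Brownian motion of variance $M/2$. Both processes belong to $\mathcal L^r_M$ for every $\lambda$, and their co-integrated volatilities differ by $M/2$.

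Condition on $B_{1/n}$ and on the numbers $N_1,N_2$ of jumps of the two coordinates in $[0,1/n]$. Since $\mathsf{TV}(\mathcal N(0,m),\mathcal N(y,m))\le1\wedge(|y|/\sqrt m)$, we obtain

$$
\mathsf{TV}(\mathbb P_{\mathbf X},\mathbb P_{\mathbf Y})\le2n\,\mathbb E\Big[1\wedge\frac{|B_{1/n}|}{\sqrt{N_1}}\Big],
$$

where the minimum is read as $1$ if $N_1=0$. As $\lambda\to\infty$ with $n$ fixed, $N_1\to\infty$ in probability, so the right-hand side tends to $0$. The claim follows from (6.1). ∎

For $r>0$, Proposition 7.2 already implies the lower bound on $\mathcal L^r_M$ as originally stated, but for a reason unrelated to co-jumps. This is why Theorem 4.2 is proved on the smaller class $\mathcal S^r_M$, where a uniform upper bound matches it.
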